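# Born-Again Tree Ensembles: Hardness Without Padding

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree ensemble can always be rewritten as one decision tree with the same predictions. Vidal, Pacheco and Schiffer (2020) proved that finding the smallest such tree is NP-hard. Their reduction builds one tree per clause of a formula, then adds a calibrated number of constant trees so that a majority requires all clauses to hold. We show that this second component can be deleted. If each satisfied clause votes for a class of its own, one violated clause already decides the election, and the theorem follows in one paragraph. A separate one-identity argument covers ensembles restricted to two classes, equal weights and depth two.

## 1. Introduction

Random forests predict by taking a vote among many decision trees. Each tree is easy to read, but their joint behavior is not. Breiman and Shang (1996) therefore proposed to approximate an ensemble by a single *born-again* tree. Vidal et al. (2020) asked for a tree that agrees with the ensemble everywhere and is as small as possible.

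Write $F_T:\mathbb{R}^p\to\mathbb{N}$ for the classifier defined by a tree $T$, and $F_{\mathcal T}$ for the classifier defined by an ensemble $\mathcal T$. The tree is *faithful* to the ensemble if these functions coincide on $\mathbb{R}^p$.

**Problem 1 (Born-again tree ensemble).** *On input $\mathcal T$, return a smallest decision tree among those faithful to $\mathcal T$.*

Size can mean depth, number of leaves, or one of these with the other as a secondary criterion. Our subject is the main hardness theorem for this problem.

**Theorem 1 (Vidal et al., 2020).** *Problem 1 is NP-hard for depth, for the number of leaves, and for both lexicographic combinations of the two.*

Our proof rests on one observation: a class that wins ties needs only one vote if its opponents never agree with each other. The only external result it uses is the NP-hardness of 3-SAT. Section 3 explains the construction, and the supplementary material gives complete proofs.

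### 1.1. State of the Art

**Reductions from satisfiability.** Kantchelian et al. (2016) encode each clause of a 3-SAT formula as a tree. They work with additive ensembles, where numerical leaf scores let one violated clause outweigh the others. In a voting ensemble, a tree has the same weight whichever leaf is reached, so another mechanism is needed.

Vidal et al. (2020), the closest earlier work, use *padding*. To $k$ clause trees they add $k-1$ trees that always vote False, and they check that True wins exactly when it collects all $k$ remaining votes. The same balance of $k$ against $k-1$ appears in Izza and Marques-Silva (2021, Theorem 1), Marques-Silva (2022, Proposition 4) and Marzouk et al. (2025).

**Restricted ensembles.** Potyka et al. (2022, Proposition 1) show that deciding whether some input produces a tied vote is NP-complete, even with at most four leaves per tree. Amadori et al. (2026, Theorem 12) show that deciding whether a two-class forest is constant is coNP-hard, even with at most two splits per tree and no ties. They reduce from MAX-2-SAT and shift the vote by an amount that depends on the target number of satisfied clauses.

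**Summary.** The proof of Theorem 1 and its later variants have two components: trees that evaluate constraints, and an adjustment that puts the winning threshold in the right place. We are not aware of an earlier proof that removes the second component through the choice of labels.

### 1.2. Contributions

First, we prove Theorem 1 with the clause trees alone. The encoding of clauses as trees and the final test for a one-leaf solution come from the work above. The new element is the labeling, which eliminates the padding and the tally that justifies it. The original proof is already short, and the gain is the removal of one of its two components.

Second, we address the number of classes. Theorem 1 does not restrict this number, and our proof uses that freedom, whereas the original instances have two classes. We recover that special case, at depth two rather than three, by making the voting margin a sum of squares. The restricted result also follows from Amadori et al. (2026), so only the argument is ours.

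Third, we use the same labeling to remove the padding from the tight depth example of Vidal et al. (2020).

## 2. Fundamentals

**Decision tree.** A decision tree is a finite binary tree whose internal nodes test conditions $x_j\le\theta$ and whose leaves carry classes in $\mathbb N=\{0,1,\dots\}$. A single leaf has depth zero. Any other tree has positive depth and at least two leaves, so it is strictly larger under every objective in Theorem 1.

**Tree ensemble.** We use the voting rule of Vidal et al. (2020). Each tree gives its weight to the class it predicts. The class with the largest total wins, and a tie goes to the smallest of the tied classes. All weights in this paper equal one.

**Hardness.** Problem 1 is a search problem. As in the original proof, NP-hardness means that a solver for it lets us decide an NP-complete problem in polynomial time. Our reductions call the solver once and read only the root of its answer.

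**Source problems.** We use two classical NP-complete problems.

- *3-SAT* (Cook, 1971; Karp, 1972): given clauses of at most three literals, decide whether some assignment satisfies them all.
- *Positive 1-in-3-SAT* (Schaefer, 1978; Garey and Johnson, 1979, problem LO4): given three-element sets of variables, decide whether some assignment makes exactly one variable true in each set.

The second is needed only for Theorem 2.

## 3. Methodology

**Private classes.** Suppose that each tree $t_i$ of an ensemble $t_1,\dots,t_k$ votes either $0$ or its own index $i$. No class other than $0$ can receive two votes, and $0$ wins ties. Hence

$$
F_{\mathcal T}(\mathbf x)=0
\quad\Longleftrightarrow\quad
\text{some tree votes } 0 \text{ at } \mathbf x. \tag{1}
$$

To prove Theorem 1, we let $t_i$ vote $0$ exactly when the $i$th clause is violated. The ensemble is then identically $0$ exactly when the formula is unsatisfiable. Table 1 compares this construction with the original.

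*Table 1. The two reductions on a formula with $k$ clauses.*

| | Vidal et al. (2020) | This paper |
|---|---|---|
| Clause trees | $k$ | $k$ |
| Padding trees | $k-1$ | none |
| Analysis of the vote | tally against the padding | one vote for $0$ suffices |
| Weights | equal | equal |
| Maximum depth | 3 | 3 |
| Classes | 2 | $k+1$ |

The tie rule is only a convenience. Add a second copy of each $t_i$ that votes $k+i$ in place of $i$. Class $0$ then has either no vote or at least two, while every other class has at most one. For this ensemble, (1) holds under any tie rule.

**Two classes.** With two classes, the outcome depends only on the difference between the two vote totals. A tree that compares the signs of two features contributes the product of these signs to the difference. Taking all ordered pairs from a set of features therefore produces a perfect square. Writing constraints as squares of sums of signs is a standard device for Ising models (see Lucas, 2014). Applied to votes, it gives the following result.

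**Theorem 2.** *Theorem 1 remains true for ensembles with two classes, equal weights, and trees of depth at most two.*

**Worst-case depth.** Vidal et al. (2020, Theorem 2) bound the optimal depth by the sum of the depths in the ensemble. They attain this bound with $d$ one-split trees and $d-1$ padding trees. With (1), their argument needs no padding and applies to any positive depths.

**Theorem 3.** *For all integers $d_1,\dots,d_k\ge1$, there is an ensemble of $k$ trees with these depths for which every faithful tree has depth at least $d_1+\dots+d_k$.*

## 4. Conclusions

Giving each tree a private class turns the ensemble's vote into a conjunction. The clause trees of a formula are then a hard instance of the born-again problem by themselves. The same labeling may shorten other reductions for multi-class forests in which padding serves only to enforce unanimity.

## Supplementary Material – Proofs

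**Proof of Theorem 1.** Take a 3-SAT formula with $p$ variables and clauses $C_1,\dots,C_k$, where $k\ge1$. Read $\mathbf x\in\mathbb R^p$ as the assignment in which variable $j$ is true when $x_j>0$. Let $t_i$ test the variables of $C_i$ and vote $i$ if $C_i$ is satisfied and $0$ otherwise. These $k$ trees have at most eight leaves each, so they are built in polynomial time. No class other than $0$ can receive two votes, and $0$ wins ties, so the ensemble predicts $0$ exactly when some clause is violated. The formula is therefore unsatisfiable if and only if the single leaf $0$ is faithful. A leaf is smaller than every tree with a split under each objective, so this holds if and only if the tree returned for Problem 1 is the leaf $0$. ∎

The proof also gives the accompanying claim of Vidal et al. (2020) that verifying faithfulness is NP-hard, since checking the leaf $0$ already decides the formula.

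**Proof of Theorem 2.** Take a Positive 1-in-3-SAT instance with sets $C_1,\dots,C_k\subseteq\{1,\dots,n\}$, where $k\ge1$, and put $S_i=C_i\cup\{0\}$. Use features $x_0,\dots,x_n$. Set $s_u=1$ if $x_u>0$ and $s_u=-1$ otherwise. Call variable $u\ge1$ true when $s_u=s_0$. Every assignment arises in this way.

For each $i$ and each ordered pair $(u,v)\in S_i\times S_i$, build a tree that votes $1$ if $s_u=s_v$ and $0$ otherwise. (For $u=v$, this tree is constant.) This gives $16k$ trees of depth at most two.

Let $r_i$ be the number of true variables in $C_i$. Then $\sum_{u\in S_i}s_u=s_0\bigl(1+r_i-(3-r_i)\bigr)=2s_0(r_i-1)$, so class $1$ leads class $0$ by

$$
\sum_{i=1}^k\ \sum_{u,v\in S_i}s_us_v
=\sum_{i=1}^k\Bigl(\sum_{u\in S_i}s_u\Bigr)^2
=4\sum_{i=1}^k(r_i-1)^2 .
$$

Class $0$ wins ties, so it is predicted exactly when every $r_i$ equals one. The instance therefore has no solution if and only if the single leaf $1$ is faithful. As before, this holds if and only if that leaf is the tree returned for Problem 1. ∎

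**Proof of Theorem 3.** Divide $p=d_1+\dots+d_k$ features into blocks of sizes $d_1,\dots,d_k$. Let $t_i$ test the features of block $i$ in turn, voting $i$ if all are positive and $0$ otherwise. This tree has depth $d_i$. By (1), the ensemble predicts a nonzero class exactly when all $p$ features are positive.

In a faithful tree, the path followed by $(1,\dots,1)$ must test every feature. Otherwise, changing an untested feature to $-1$ would change the ensemble's prediction without changing the leaf reached. The depth is therefore at least $p$. ∎

## Supplementary Material – Illustration

Table 2 shows the construction of Theorem 1 for $(v_1\lor v_2)\land(\lnot v_1\lor v_2)\land(v_1\lor\lnot v_2)$. Every row is a three-way tie, which class $0$ wins whenever it receives a vote. The last column is the truth table of the formula.

*Table 2. Votes with private classes.*

| $v_1$ | $v_2$ | $t_1$ | $t_2$ | $t_3$ | Ensemble |
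|---|---|---|---|---|---|
| false | false | 0 | 2 | 3 | 0 |
| true | false | 1 | 0 | 3 | 0 |
| false | true | 1 | 2 | 0 | 0 |
| true | true | 1 | 2 | 3 | 1 |
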